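# Singularities of the banded square exponential training loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Banded training fits a Gaussian process by minimising a negative log-likelihood in which the square exponential covariance is cut off at a bandwidth $k$. We ask whether this loss has a minimiser. For $n$ equispaced observations and any bandwidth $2\le k=o(n)$, we prove that with probability tending to one it has none, because at least a constant times $n/k$ lengthscales drive it to $-\infty$. We count these lengthscales through a law of large numbers with an explicit constant. For fixed $k$, we then show that a floor on the smallest eigenvalue of the training covariance repairs the estimator, and that the critical size of this floor is $\exp(-\Theta(n^2/\log n))$.

## 1. Introduction

### 1.1. Gaussian processes and banded training

Consider Gaussian process (GP) regression with inputs $x_j=j\delta$, $j=1,\dots,n$, and observations $y\in\mathbb R^n$. The square exponential (SE) Gram matrix is $K_{ij}=\sigma^2\exp(-(x_i-x_j)^2/2\ell^2)$. Let $L_k$ be the operator that sets the entries with $|i-j|>k$ to zero. The Banded Training Covariance (BTC) method of Ehrhardt and Tobar [1] chooses $\theta=(\sigma^2,\ell,\sigma_{\rm n}^2)\in(0,\infty)^3$ by minimising, up to an additive constant,

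$$
l(\theta)=\tfrac12\,y^\top\Sigma_\theta^{-1}y+\tfrac12\log\det\Sigma_\theta,\qquad \Sigma_\theta=L_k(K)+\sigma_{\rm n}^2I. \tag{1}
$$

One evaluation costs $O(nk^2)$, which improves on $O(n^3)$ when $k=o(n)$. We call $\theta$ *admissible* if $\Sigma_\theta\succ0$.

### 1.2. Does the training problem have a solution?

Given $\theta$, the theory in [1] supplies a bandwidth that makes $\theta$ admissible. During training, however, $k$ is held fixed while $\theta$ moves, so $\theta$ can approach the boundary of the admissible set. There the log-determinant tends to $-\infty$, but at any prescribed boundary point the quadratic term almost surely tends to $+\infty$ faster. One might therefore expect the boundary to repel the optimiser.

We show that this fails at many random boundary points. The lowest eigenvector of $L_k(K)$ is a wave whose frequency changes with $\ell$, and it repeatedly becomes orthogonal to $y$. Our two main results are the following.

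1. The number of singular lengthscales is asymptotic to $0.0575\ldots\times n$ times the range of frequencies swept by this wave (Theorem 3.4). Hence, with probability tending to one, (1) is unbounded below on the admissible set whenever $2\le k=o(n)$ (Corollary 3.5).
2. For fixed $k$, the constraint $\lambda_{\min}(\Sigma_\theta)\ge\exp(-c\,n^2/\log n)$ neutralises all singularities if $c$ is small, and fails to do so if $c$ is large (Theorem 3.10).

The second result shows that the singularities are extremely narrow, which is consistent with the good experimental performance reported in [1].

## 2. Singular lengthscales

### 2.1. The symbol of the banded covariance

Let $T_n(g)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. Throughout, $y\sim\mathcal N(0,T_n(g_0))$ for a fixed even, continuous, positive, $2\pi$-periodic function $g_0$. This includes every SE process with noise. Put

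$$
h=k+\tfrac12,\qquad s=\frac{h^2\delta^2}{2\ell^2},\qquad F_s(\omega)=\frac1{2h}\sum_{|j|\le k}e^{-sj^2/h^2}\cos j\omega .
$$

Then $\Sigma_\theta=T_n(g_\theta)$ with $g_\theta=2h\sigma^2F_s+\sigma_{\rm n}^2$. We parametrise lengthscales by $s$, and write

$$
m_s=\min F_s,\qquad H_s=T_n(F_s-m_s)\succ0,\qquad \mu(s)=\lambda_{\min}(T_n(F_s)).
$$

**Definition 2.1 (Singular lengthscale).** A value $s>0$ is *singular* if $\mu(s)<0$ and $y$ is orthogonal to the eigenspace of $\mu(s)$.

**Remark 2.2.** Let $s$ be singular, and let $(\sigma^2,\sigma_{\rm n}^2)$ tend, through admissible values, to a positive pair with $\sigma_{\rm n}^2=2h\sigma^2|\mu(s)|$. The quadratic term in (1) stays bounded and the determinant tends to zero, so $l\to-\infty$.

**Definition 2.3 (Regular interval).** Let $0<\gamma<1$. A compact interval $\mathcal I\subset(0,1/\gamma]$ of length at least $\gamma$ is *$\gamma$-regular* if, for each $s\in\mathcal I$, the function $F_s$ has a minimiser $\omega_s\in[\gamma/h,\pi-\gamma]$ with

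$$
F_s(\omega)-m_s\ge\gamma\min\{h^2(\omega-\omega_s)^2,1\}\qquad(0\le\omega\le\pi), \tag{2}
$$

and moreover $m_s\le-\gamma$ and $h|\omega_s'|\ge\gamma$. It is *regular* if it is $\gamma$-regular for some $\gamma$.

Here $\omega_s'=d\omega_s/ds$ exists by (2) and the implicit function theorem. Since $|\partial_s^a\partial_\omega^bF_s|\le h^b$, both $h|\omega_s'|$ and $h|\omega_s''|$ are bounded in terms of $\gamma$.

### 2.2. Related methods

Kassi, Stankewitz and Szabó [2] prove contraction rates for banded GP posteriors with prescribed hyperparameters. Covariance tapering [3] keeps the Gram matrix positive semidefinite, so its loss is bounded below once the noise variance is bounded away from zero. Furrer and Hediger [4] give conditions for consistent estimation when the approximate covariances converge to a valid family. The ill-posedness of GP training studied in [5] concerns noiseless data and has a different cause.

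The mechanism in Remark 2.2 is due to Fuhrmann and Miller [6], the closest earlier work. They showed that a structured Gaussian likelihood is unbounded when the data lie in the range of a singular matrix of the model. We prove that this happens with probability tending to one in a three-parameter family, and we determine how often it happens and at what scale.

Exponentially small floors have been used for the unbounded likelihood of mixture models [7]. The $n^{-2}$ scale of extreme Toeplitz eigenvalues is classical [8]. We need, in addition, estimates that are uniform in $k$ and can be differentiated in $\ell$. Counting zeros through the motion of a unit vector follows Edelman and Kostlan [9].

## 3. Theoretical results

We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ may change from line to line.

### 3.1. Motion of the lowest eigenvectors

We first show that regular intervals exist for every bandwidth $k\ge2$.

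**Lemma 3.1 (Existence of regular intervals).**

(i) There are absolute constants $s_0,\gamma>0$ such that $[s_0/2,s_0]$ is $\gamma$-regular for every $k\ge2$.

(ii) For each $k\ge2$ there is a finite set $E_k$ such that every non-trivial compact interval in $(0,\infty)\setminus E_k$ on which $m_s<\min\{0,F_s(\pi)\}$ is regular.

*Proof.* (i) Let $G(s,u)=F_s(u/h)$ for $s\ge0$ and $0\le u\le\pi h$. All derivatives of $G$ are bounded by $1$, and $G_s=G_{uu}$. At $s=0$ we have $G=\sin u/S(u)$, where $S(u)=2h\sin(u/2h)\in[2u/\pi,u]$. Differentiating $GS=\sin u$ twice gives

$$
G_{uu}+2\frac{S'}{S}G_u+\Big(1-\frac1{4h^2}\Big)G=0\qquad(s=0). \tag{3}
$$

On $(\pi,2\pi)$ we have $G<0$, so every critical point there is a non-degenerate minimum. Hence there is exactly one, $u_0$, and $u_0<3\pi/2$ because $G_u(0,3\pi/2)>0$. Its value is at most $-2/(3\pi)$, whereas $G\ge-1/6>-2/(3\pi)$ outside $(\pi,2\pi)$.

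The same holds for $\sin u/u$, the smooth limit on $[\pi,2\pi]$ as $k\to\infty$. By compactness,
$$G(0,u)-G(0,u_0)\ge c\min\{(u-u_0)^2,1\}$$
with $c$ independent of $k$. Since $G(s,\cdot)$ is within $s$ of $G(0,\cdot)$ in every derivative, a bound of this form persists for $s\le s_0$, with a nearby minimiser $u_s=h\omega_s$ and a minimum below $-1/5$.

Finally, $u_s'=-G_{uuu}/G_{uu}$. By differentiating (3), its value at $s=0$ is
$$\frac{2S'(u_0)}{S(u_0)}\ge\frac{4\cos(3\pi/10)}{3\pi}.$$
Reducing $s_0$ keeps $u_s'$ bounded away from zero, uniformly in $k$.

(ii) Put $q=e^{-s/h^2}$. Then $2hF_s(\omega)=P_q(2\cos\omega)$, where $P_q=1+\sum_{j=1}^kq^{j^2}D_j$ and $D_j$ is a monic polynomial of degree $j$. For $1\le j<k$,
$$q^{j(j+1)}P_q(q^{-2j-1}z)\to z^j+z^{j+1}\qquad(q\to0).$$
So for small $q$, the $k-1$ critical values of $P_q$ have the distinct orders $q^{-j(j+1)}$. The product of their squared differences is a rational function of $q$. Thus, for all but finitely many $q$, the critical points are simple and have distinct values.

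No branch of critical points is constant, since the coefficient of $q$ in $P_q'(x)$ is $1$. The resultant of $P_q'$ and $\partial_qP_q'$ is therefore a non-zero polynomial in $q$, and we also exclude its roots. At the remaining $s$, a minimiser in $(0,\pi)$ is unique, non-degenerate and has $\omega_s'\ne0$. Compactness gives $\gamma$. ∎

Until the end of Section 3.2, let $k=k_n\ge2$ satisfy $N:=n/h\to\infty$, and let $\mathcal I=\mathcal I_n$ be $\gamma$-regular for a fixed $\gamma$. Constants depend only on $\gamma$ and $g_0$, and all estimates are uniform in $s\in\mathcal I$.

A vector has *parity* $\pm$ if $v_{n+1-j}=\pm v_j$. Symmetric Toeplitz matrices preserve parity. Let $\lambda^\pm(s)$ be the lowest eigenvalue of $H_s$ in parity $\pm$, with unit eigenvector $v^\pm(s)$. With $\tau_j=j-(n+1)/2$, define

$$
w_j^+(s)=\frac2{\sqrt n}\cos\frac{\pi\tau_j}n\,\cos(\omega_s\tau_j),\qquad
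w_j^-(s)=\frac2{\sqrt n}\cos\frac{\pi\tau_j}n\,\sin(\omega_s\tau_j),
$$

and put $b_s=\partial_\omega^2F_s(\omega_s)/(2h^2)\in[\gamma,\tfrac12]$.

**Lemma 3.2 (Lowest eigenvectors).** For each parity, the following hold.

(i) We have $N^2\lambda^\pm=\pi^2b_s+o(1)$, and the next eigenvalue of that parity is at least $(4\pi^2b_s-o(1))/N^2$. With a suitable choice of sign, $\|v^\pm-w^\pm\|=o(1)$.

(ii) For large $n$, $v^\pm$ extends holomorphically, with norm at most $C$, to the disc of radius $c/N$ around each point of $\mathcal I$. Moreover, $\|\partial_s(v^\pm-w^\pm)\|=o(N)$ on $\mathcal I$.

*Proof.* (i) It suffices to argue along subsequences of points $s=s_n$ with $b_s\to b$. For a real vector $v$ of parity $+$, set
$$\Psi_v(\xi)=(\pi n)^{-1/2}\sum_jv_j\cos\big((\omega_s+\xi/n)\tau_j\big).$$
For parity $-$, replace the cosine by a sine. For even $g$, Parseval's identity gives

$$
v^\top T_n(g)v=\int_{\Omega}g(\omega_s+\xi/n)\,\Psi_v(\xi)^2\,d\xi,\qquad\Omega=[-n\omega_s,\,n(\pi-\omega_s)]. \tag{4}
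$$

Both endpoints of $\Omega$ diverge. For the form $N^2v^\top H_sv$, the weight in (4) lies between $\gamma\min\{\xi^2,N^2\}$ and $\xi^2/2$, and it converges locally uniformly to $b\xi^2$.

For the upper bound, let $\phi\in C^2[-\frac12,\frac12]$ vanish at both ends. Two summations by parts give

$$
\Big|\sum_j\phi(\tau_j/n)e^{i\alpha\tau_j}\Big|\le\frac{C_\phi\, n}{1+n^2\operatorname{dist}(\alpha,2\pi\mathbb Z)^2}. \tag{5}
$$

For $\omega\in[0,\pi]$ we have $\operatorname{dist}(\omega+\omega_s,2\pi\mathbb Z)\ge\max\{|\omega-\omega_s|,\gamma/h\}$. Therefore $|\Psi_{w^\pm}|\le C/(1+\xi^2)$ on $\Omega$, and $\Psi_{w^\pm}$ converges pointwise to $\Psi_*$, the unitary Fourier transform of $\sqrt2\cos(\pi x)\mathbf 1_{|x|\le1/2}$. By dominated convergence, $\|w^\pm\|\to1$ and $\limsup N^2\lambda^\pm\le\pi^2b$.

For the lower bound, take unit vectors $v$ of the given parity with $N^2v^\top H_sv\le C$. The functions $\Psi_v$ are entire and bounded by $e^{|\operatorname{Im}\xi|/2}$. Their squared mass on $\Omega\cap\{|\xi|>R\}$ is at most $C/R^2$ for $R\le N$. By Montel's theorem, a subsequence of $\Psi_v\mathbf 1_\Omega$ converges in $L^2$ to a real function $\Psi$ of unit norm and exponential type at most $1/2$. By Fatou's lemma,
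$$b\int\xi^2\Psi^2\,d\xi\le\liminf N^2v^\top H_sv.$$

The Paley–Wiener theorem now shows that $\Psi$ is the transform of a function in $H_0^1(-\frac12,\frac12)$. The first two Dirichlet eigenvalues of this interval are $\pi^2$ and $4\pi^2$. Thus $\int\xi^2\Psi^2\ge\pi^2$, with equality only for $\Psi=\pm\Psi_*$, and $\int\xi^2\Psi^2\ge4\pi^2$ if $\Psi\perp\Psi_*$. Applying this to the first two eigenvectors proves (i).

(ii) Fix $s$ and restrict all matrices to the given parity. For complex $|\zeta|\le1/N$, let $f=F_{s+\zeta}-F_s$ and $E_\zeta=T_n(f-f(\omega_s))$. Then $T_n(F_{s+\zeta})$ differs from $H_s+E_\zeta$ by a multiple of $I$. By (2), on $[0,\pi]$,
$$|f(\omega)-f(\omega_s)|\le C|\zeta|\min\{h|\omega-\omega_s|,1\}\le C|\zeta|N\,\big(F_s(\omega)-m_s+N^{-2}\big).$$
With $B=H_s+N^{-2}I$, the Cauchy–Schwarz inequality gives $\|B^{-1/2}E_\zeta B^{-1/2}\|\le C|\zeta|N$.

By (i), $\|B^{1/2}(H_s-z)^{-1}B^{1/2}\|\le C$ on the circle $|z-\lambda^\pm|=\gamma/N^2$. For $|\zeta|\le c/N$, a Neumann series then gives, on this circle,
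$$\|(H_s+E_\zeta-z)^{-1}-(H_s-z)^{-1}\|\le C|\zeta|N^3.$$
The associated Riesz projection $\Pi_\zeta$ is therefore holomorphic, with $\|\Pi_\zeta-\Pi_0\|\le1/2$ if $c$ is small. No eigenvalue crosses the circle, so for real $\zeta$ it projects onto the lowest eigenvector. The required extension is $\Pi_\zeta v/(v^\top\Pi_\zeta v)^{1/2}$, where $v=v^\pm(s)$.

Let $u=v^\pm-w^\pm$. Cauchy's estimate for $v^\pm$ and direct differentiation of $w^\pm$ give $\|u''\|\le CN^2$. Taylor's formula with step $\varepsilon/N$ yields
$$\|u'\|\le\frac{2N}\varepsilon\sup\|u\|+C\varepsilon N.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2. Counting the singularities

Define $X^\pm(s)=y^\top v^\pm(s)$ and
$$\kappa^2=\int_{-1/2}^{1/2}2x^2\cos^2(\pi x)\,dx=\frac1{12}-\frac1{2\pi^2}.$$

We use the Kac–Rice formula [10, Thm. 6.2]. Let $X$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^m$ to $\mathbb R^m$. Suppose each $X(t)$ has a density $p_t$, and that almost surely no zero has a singular Jacobian. Then the expected number of zeros in a Borel set is the integral over that set of $p_t(0)\,\mathbb E[\,|\det X'(t)|\mid X(t)=0\,]$.

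**Lemma 3.3 (Zeros in one parity).** For deterministic Borel sets $A=A_n\subset\mathcal I$, the number $Z^\pm(A)$ of zeros of $X^\pm$ in $A$ satisfies
$$\mathbb E\Big(Z^\pm(A)-\frac{\kappa n}\pi\int_A|\omega_s'|\,ds\Big)^2=o(N^2).$$

*Proof.* We omit the parity. By (5), the transform of $\partial_sw/(n\omega_s')$ is bounded by $C/(1+\xi^2)$ on $\Omega$ and converges to $-\Psi_*'$. Put $V(s)=(X(s),X'(s)/(n\omega_s'))$. Lemma 3.2, the bilinear version of (4), and $n|\omega_s-\omega_t|\ge\gamma N|s-t|$ give

$$
\operatorname{Cov}V(s)=g_0(\omega_s)\begin{pmatrix}1&0\\0&\kappa^2\end{pmatrix}+o(1),\qquad
\|\operatorname{Cov}(V(s),V(t))\|\le\frac C{1+N^2(s-t)^2}+o(1). \tag{6}
$$

Since $X$ is smooth and $X(s)$ has a uniformly bounded density, $X$ almost surely has no double zero (Bulinskaya's lemma, see [10]). The Kac–Rice formula gives the intensity
$$\rho_1(s)=\frac{n|\omega_s'|}{\pi}\,(\kappa+o(1)),$$
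which identifies the mean.

For the variance, fix $\varepsilon>0$ and apply the formula to $(X(s),X(t))$ on $\{|s-t|>R/N\}$. The pair intensity, divided by $n^2|\omega_s'\omega_t'|$, is a continuous function of the non-degenerate covariance of $(V(s),V(t))$. By (6), the pair intensity is at most $(1+\varepsilon)\rho_1(s)\rho_1(t)$ once $R$ and $n$ are large.

It remains to count close pairs. With $c$ from Lemma 3.2(ii), let $M_s$ be the maximum of $|X|$ on the disc of radius $c/(2N)$ around $s$. Cauchy's integral formula gives

$$
\mathbb E\,M_s^r\le C_r\qquad\text{for every }r\ge1. \tag{7}
$$

By Jensen's formula, the disc of radius $c/(4N)$ contains at most $\log_2(M_s/|X(s)|)$ zeros. This quantity has a bounded second moment, by (6) and (7). Covering $\mathcal I$ by $O(N)$ such discs shows that the expected number of pairs of zeros within distance $R/N$, including equal pairs, is $O(RN)$. Hence $\operatorname{Var}Z(A)\le C\varepsilon N^2+CRN$, which concludes the proof. ∎

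**Theorem 3.4 (Number of singular lengthscales).** Let $2\le k_n=o(n)$, and let $\mathcal I_n=[s_1,s_2]$ be $\gamma$-regular for a fixed $\gamma$. Then, in mean square,

$$
\frac{\#\{s\in\mathcal I_n:\ s\text{ is singular}\}}{n\,|\omega_{s_2}-\omega_{s_1}|}\ \longrightarrow\ \frac1\pi\sqrt{\frac1{12}-\frac1{2\pi^2}}=0.0575\ldots
$$

*Proof.* For large $n$ we have $\mu(s)\le-\gamma+C/N^2<0$ on $\mathcal I_n$.

For fixed $n$, the matrix $(2hT_n(F_s)-I)/q$ is polynomial in $q=e^{-s/h^2}$. At $q=0$ it is the adjacency matrix of a path, whose eigenvalues are simple. Its discriminant is thus a non-zero polynomial, and multiple eigenvalues occur at only finitely many deterministic values of $s$. Almost surely none of these is singular.

Split the rest of $\mathcal I_n$ into the deterministic sets $A^+=\{\lambda^+<\lambda^-\}$ and $A^-=\{\lambda^-<\lambda^+\}$. The number of singular values is $Z^+(A^+)+Z^-(A^-)$. Since $\omega_s$ is monotone and $n|\omega_{s_2}-\omega_{s_1}|\ge\gamma^2N$, Lemma 3.3 yields the result. ∎

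**Corollary 3.5 (Non-existence of the BTC estimator).** If $2\le k_n=o(n)$, then w.h.p. there are at least $cn/k_n$ singular lengthscales $\ell\in[ck_n\delta,Ck_n\delta]$. On this event the infimum of (1) over admissible $\theta$ is $-\infty$, even if one of $\sigma^2$ and $\sigma_{\rm n}^2$ is held fixed.

*Proof.* Combine Lemma 3.1(i), Theorem 3.4 and Remark 2.2. ∎

**Remark 3.6.** The condition $k\ge2$ is necessary. For $k=1$, the eigenvectors $u_j$ of $\Sigma_\theta$ do not depend on $\theta$. Hence $2l\ge\sum_j\big(1+\log(y^\top u_j)^2\big)>-\infty$ almost surely.

### 3.3. The critical eigenvalue floor

From now on, fix $k\ge2$, a compact box $\Theta\subset(0,\infty)^3$ and a regular interval $\mathcal I$. Constants may depend on all three. The next lemma bounds the quadratic term from below along the entire boundary.

**Lemma 3.7 (Barrier at the boundary).** Every admissible $\theta\in\Theta$ satisfies

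$$
\log\det\Sigma_\theta\ge-Cn+k\log\lambda_{\min}(\Sigma_\theta). \tag{8}
$$

Moreover, w.h.p., simultaneously for all admissible $\theta\in\Theta$ and all integers $1\le r\le n/(5\log n)$,

$$
\min g_\theta\le r^{-2}\quad\Longrightarrow\quad y^\top\Sigma_\theta^{-1}y\ge cnr. \tag{9}
$$

*Proof.* The submatrix with rows $1,\dots,n-k$ and columns $k+1,\dots,n$ is triangular, with diagonal entries $\sigma^2e^{-k^2\delta^2/2\ell^2}\ge c$. Its determinant is at most the product of the $n-k$ largest eigenvalues of $\Sigma_\theta$. This proves (8).

Let $\chi$ be the unit vector proportional to $(\sin(\pi j/(r+1)))_{j=1}^r$, extended by zero. Then $\sum_j(\chi_{j+1}-\chi_j)^2\le\pi^2/r^2$. Place $B=\lfloor n/(r+k)\rfloor$ copies $z_1(\omega),\dots,z_B(\omega)$ of $(\chi_je^{ij\omega})_j$ on blocks separated by $k$ indices. Since $\Sigma_\theta$ is banded, they are orthogonal in the $\Sigma_\theta$ inner product.

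If $\omega$ minimises $g_\theta$, then $g_\theta(\alpha)\le r^{-2}+C|1-e^{i(\alpha-\omega)}|^2$, so $z_b^*\Sigma_\theta z_b\le C/r^2$. Bessel's inequality gives
$$y^\top\Sigma_\theta^{-1}y\ge cr^2\sum_b|z_b(\omega)^*y|^2.$$

For fixed $\omega$ and $r$, choose for each $b$ the real or imaginary part of $z_b$ with squared norm at least $1/2$. These real vectors are orthogonal, so their inner products with $y$ have a joint density bounded by $C^B$. Bounding the volume of a ball gives
$$\mathbb P\Big(\sum_b|z_b^*y|^2\le cB\Big)\le e^{-B}\le n^{-4}$$
for small $c$ and large $n$. Take a union bound over $r$ and a frequency grid of spacing $n^{-2}$. The square root of the sum is $n\|y\|$-Lipschitz in $\omega$, and $\|y\|\le C\sqrt n$ w.h.p. The lower bound therefore extends to all $\omega$, which gives (9). ∎

To show that this barrier is attained, we need to separate $\lambda^+$ from $\lambda^-$, which agree to leading order.

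**Lemma 3.8 (Splitting of the two parities).** There is a continuous function $\varphi_s$ on $\mathcal I$, independent of $n$, such that
$$|\lambda^+(s)-\lambda^-(s)|\ge cn^{-3}\big(|\sin((n+2)\omega_s+2\varphi_s)|-o(1)\big).$$

*Proof.* By the Fejér–Riesz theorem, $F_s-m_s=|p(e^{i\omega})|^2$ for a real polynomial $p$ of degree $k$, continuous in $s$, with $p(0)>0$. It has simple zeros at $e^{\pm i\omega_s}$ and no others in the closed unit disc. Write $1/p(z)=\sum_{j\ge0}\beta_jz^j$. Partial fractions give
$$\beta_{j-1}=A_s\sin(j\omega_s+\varphi_s)+O(\rho^j)$$
uniformly on $\mathcal I$, where $\rho<1$, and $A_s>0$ and $\varphi_s$ are continuous.

Write $H=H_s=(t_{i-j})$ and $\|u\|_H^2=u^\top Hu=\|p*u\|^2$, with $u$ extended by zero. From $u=\beta*(p*u)$ and reflection symmetry,

$$
|u_j|\le C\min\{j,n+1-j\}^{1/2}\|u\|_H. \tag{10}
$$

Let $z=H^{-1}e_1$ and $\tilde z_j=\beta_0\beta_{j-1}(1-j/n)$. The factorisation gives $\sum_{j\ge1}t_{i-j}\beta_0\beta_{j-1}=\mathbf 1_{i=1}$ for $i\ge1$. Convolution with $(t_j)$ also annihilates $j\sin(j\omega_s+\varphi_s)$, because the symbol has double zeros at $\pm\omega_s$. Hence
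$$|(H\tilde z-e_1)_i|\le\frac Cn\big(i\rho^i+\mathbf 1_{i>n-k}\big).$$
Pairing this residual with $\tilde z-z$ and using (10) gives $\|\tilde z-z\|_H\le C/n$. By (10) again, $\|\tilde z-z\|\le C$ and $z_1=\beta_0^2+O(1/n)$.

Let $a=(t_1,\dots,t_n)^\top$, and let $z'$ be the analogue of $z$ in dimension $n+1$. The last $n$ equations for $z'$ say that $H^{-1}a=-(z'_2,\dots,z'_{n+1})^\top/z_1'$. Setting $u_j^{(r)}=(1-j/n)\sin((j+r)\omega_s+\varphi_s)$, we obtain, with errors in Euclidean norm,

$$
H^{-1}e_1=\beta_0A_su^{(0)}+O(1),\qquad H^{-1}a=-\frac{A_s}{\beta_0}u^{(1)}+O(1). \tag{11}
$$

Put $\Phi=(n+1)\omega_s/2+\varphi_s$. By Lemma 3.2(i) and $\int_{-1/2}^{1/2}(\frac12-x)\cos(\pi x)\,dx=1/\pi$, for $r=0,1$,
$$\langle u^{(r)},v^+\rangle=\frac{\sqrt n}\pi\big(\sin(\Phi+r\omega_s)+o(1)\big),\qquad\langle u^{(r)},v^-\rangle=\frac{\sqrt n}\pi\big(\cos(\Phi+r\omega_s)+o(1)\big).$$

Let $S$ be the lower shift matrix and $J$ the reversal matrix. Comparing entries gives the usual displacement identity $HS-SH=e_1a^\top-(Ja)e_n^\top$. Using $v^\pm=\lambda^\pm H^{-1}v^\pm$ and (11),

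$$
\begin{aligned}
(\lambda^+-\lambda^-)\langle v^+,Sv^-\rangle&=v_1^+\,a^\top v^-+v_1^-\,a^\top v^+\\
&=-\lambda^+\lambda^-\frac{A_s^2\,n}{\pi^2}\big(\sin(2\Phi+\omega_s)+o(1)\big).
\end{aligned}
$$

The result follows from $\|S\|\le1$ and $\lambda^\pm\ge cn^{-2}$. ∎

**Lemma 3.9 (A singularity attaining the barrier).** W.h.p. there is a singular $s\in\mathcal I$ with
$$y^\top\big(T_n(F_s)-\mu(s)I\big)^\dagger y\le Cn^2/\log n,$$
where $\dagger$ denotes the pseudoinverse.

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H_s$, with orthonormal eigenvectors $u_j(s)$ of definite parity. The matrix $H_s$ is a principal submatrix of the circulant of size $n+k$ with eigenvalues $F_s(2\pi j/(n+k))-m_s$. Since $F_s-m_s\asymp(\omega-\omega_s)^2$ on $[0,\pi]$, interlacing and $\lambda_1\ge cn^{-2}$ give

$$
\lambda_j\asymp j^2/n^2. \tag{12}
$$

For $|s-t|\le1/n$, the same comparison of symbols gives $H_s\preceq C(H_t+n^{-2}I)\preceq C'H_t$.

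Decompose $y=y^++y^-$ by parity. The two parts are independent, since $T_n(g_0)$ preserves parity. Set $Q^\pm(s)=(y^\pm)^\top H_s^{-1}y^\pm$. Then

$$
Q^\pm(t)\le CQ^\pm(s)\qquad\text{if }|s-t|\le1/n. \tag{13}
$$

*Step 1: a selection principle.* Fix a parity. Let $\mathcal S\subset\mathcal I$ be a deterministic set with spacing at least $\frac12n^{-0.99}$. Let $\varepsilon\le n^{-0.05}$ satisfy $|\mathcal S|\varepsilon n^{-0.01}\to\infty$. We claim that w.h.p. at least $\frac12|\mathcal S|\varepsilon n^{-0.01}$ points of $\mathcal S$ satisfy

$$
|X^\pm(s)|\le\varepsilon,\qquad Q^\pm(s)\le Cn^2/\log n. \tag{14}
$$

Let $d=\lfloor\alpha\log n\rfloor$ for a small constant $\alpha>0$. Let $\mathcal E_s$ be the event that $|X^\pm(s)|\le\varepsilon$ and $|y^\top u_j(s)|\le j/d$ for all $j\le d$ of the given parity. These coordinates include $X^\pm(s)$, up to sign. In them, $\mathcal E_s$ is a box of volume at least $\varepsilon\,d!/d^d\ge\varepsilon e^{-d}$, on which their density is at least $e^{-Cd}$. Thus $\mathbb P(\mathcal E_s)\ge\varepsilon n^{-0.01}$ if $\alpha$ is small.

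Take distinct $s,t\in\mathcal S$. By (2), (4) and (12), a unit vector in the span of $u_1(s),\dots,u_d(s)$ has squared Fourier mass at most $Cd^2n^{-0.02}$ on
$$\{\omega\in[0,\pi]:\ |\omega-\omega_s|\ge|\omega_s-\omega_t|/2\}.$$
The same holds with $s$ and $t$ exchanged. The cross-covariance of the two sets of coordinates therefore has norm at most $Cdn^{-0.01}$. On the product of the boxes, their joint density equals the product of the marginals times $\exp(O(d^2n^{-0.01}))$. Hence
$$\mathbb P(\mathcal E_s\cap\mathcal E_t)=(1+o(1))\,\mathbb P(\mathcal E_s)\mathbb P(\mathcal E_t)$$
uniformly. By Chebyshev's inequality, w.h.p. at least the claimed number of events occur.

On $\mathcal E_s$, the terms with $j\le d$ contribute at most $Cn^2/d$ to $Q^\pm(s)$. By (12), the remaining terms sum to $\|Dy\|^2$ for a matrix $D$ with $\|D\|_F\le Cn/\sqrt d$ and $\|D\|\le Cn/d$. Gaussian concentration gives, with probability at least $1-n^{-2}$,
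$$\|Dy\|\le\frac{Cn}{\sqrt d}+\frac{Cn\sqrt{\log n}}d.$$
A union bound over $\mathcal S$ proves the claim.

*Step 2: exact zeros.* The phase $(n+2)\omega_s+2\varphi_s$ changes by more than $\pi$ across every interval of length $n^{-0.99}$. We can therefore choose a set $\mathcal S$ of at least $cn^{0.99}$ points at which its sine is $\pm1$, at distance at least $n^{-0.99}$ from one another and from the ends of $\mathcal I$.

On $U_s=[s-2n^{-1.03},s+2n^{-1.03}]$ the phase varies by $o(1)$. By Lemma 3.8, $\lambda^+-\lambda^-$ has constant sign there and modulus at least $cn^{-3}$. After discarding at most half of $\mathcal S$, the same parity is lower on every $U_s$. We take it to be $+$; the other case is identical.

Step 1 with $\varepsilon=n^{-0.05}$ gives, w.h.p., at least $cn^{0.93}$ points satisfying (14). By (6), $(X^+,(X^+)'/n)$ has a bounded density. The expected number of points of $\mathcal S$ with $|X^+|\le n^{-0.05}$ and $|(X^+)'|\le n^{0.98}$ is therefore $O(n^{0.92})$, and we discard them.

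By (7), a union bound and Cauchy's estimate, $\sup_{\mathcal I}|(X^+)''|\le n^{2.005}$ w.h.p. At each remaining point, $(X^+)'$ thus has constant sign and modulus at least $(1-o(1))n^{0.98}$ throughout $U_s$, so $X^+$ has a zero in $U_s$. We obtain w.h.p. at least $cn^{0.93}$ singular values, with spacing at least $\frac12n^{-0.99}$. They are determined by $y^+$, and by (13) they satisfy $Q^+\le Cn^2/\log n$.

*Step 3: the other parity.* Condition on $y^+$, and apply Step 1 to these singular values with parity $-$ and $\varepsilon=n^{-0.6}$. W.h.p. one of them satisfies (14). At this value, every eigenvalue of $H_s$ other than $\lambda^\pm$ is at least $2\lambda^+$, by Lemma 3.2(i). Therefore
$$y^\top(H_s-\lambda^+I)^\dagger y\le\frac{(X^-)^2}{\lambda^--\lambda^+}+2(Q^++Q^-)\le Cn^{1.8}+\frac{Cn^2}{\log n}.$$
Since $H_s-\lambda^+I=T_n(F_s)-\mu(s)I$, this concludes the proof. ∎

On $\Theta_+=\{\theta\in\Theta:\min g_\theta>0\}$, define the limiting (Whittle) loss
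$$W(\theta)=\frac1{4\pi}\int_{-\pi}^\pi\Big(\log g_\theta+\frac{g_0}{g_\theta}\Big)\,d\omega.$$
Its minimisers are the banded models in $\Theta_+$ closest to the data distribution in Kullback–Leibler rate.

**Theorem 3.10 (Critical eigenvalue floor).** Fix $k\ge2$. Suppose the interior of $\Theta$ contains a point with $\min g_\theta=0$ whose value of $s$ lies in a regular interval. Let $0<\eta_n\to0$, and let $\hat\theta_n$ minimise (1) over $\{\theta\in\Theta:\lambda_{\min}(\Sigma_\theta)\ge\eta_n\}$. Then the set $\Theta^*$ of minimisers of $W$ is non-empty and compact, and there are constants $c_1,c_2,c_3>0$, depending only on $k$, $\Theta$ and $g_0$, such that the following hold.

(i) If $\eta_n\ge\exp(-c_1n^2/\log n)$, then $\operatorname{dist}(\hat\theta_n,\Theta^*)\to0$ in probability.

(ii) If $\eta_n\le\exp(-c_2n^2/\log n)$, then w.h.p. $l(\hat\theta_n)\le-n^2/\log n$ and $\operatorname{dist}(\hat\theta_n,\Theta^*)\ge c_3$.

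*Proof.* For $\theta\in\Theta_+$, the Szegő limit theorems [11] give
$$\frac1n\log\det\Sigma_\theta\to\frac1{2\pi}\int\log g_\theta,\qquad\frac1n\operatorname{tr}\big(\Sigma_\theta^{-1}T_n(g_0)\big)\to\frac1{2\pi}\int\frac{g_0}{g_\theta}.$$
The quadratic term has variance $O(n)$, so $l/n\to W$ in probability. On the compact set $\Theta_r=\{\theta\in\Theta:\min g_\theta\ge r^{-2}\}$, the function $l/n$ is Lipschitz with constant $C_r(1+\|y\|^2/n)$. The convergence is therefore uniform on $\Theta_r$.

Fix an integer $r$ and put $r_n=\lfloor n/(5\log n)\rfloor$. Recall that $\lambda_{\min}(\Sigma_\theta)\ge\min g_\theta$. By Lemma 3.7, w.h.p.

$$
2l(\theta)\ge(cr-C)n-2k\log n\qquad\text{whenever }r_n^{-2}<\min g_\theta\le r^{-2}. \tag{15}
$$

Letting $n\to\infty$ gives $W\ge(cr-C)/2$ on $\Theta_+\setminus\Theta_r$. Choose $r$ so that this bound exceeds $\inf W+1$. Then $\Theta^*$ is a non-empty compact subset of $\Theta_r$.

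(i) By Lemma 3.7, w.h.p. every feasible $\theta$ with $\min g_\theta\le r_n^{-2}$ satisfies
$$2l(\theta)\ge cnr_n-Cn-kc_1n^2/\log n.$$
For small $c_1$, this is at least a positive multiple of $n^2/\log n$. All of $\Theta_r$ is feasible for large $n$, so together with (15) we get $\hat\theta_n\in\Theta_r$ w.h.p. Uniform convergence on $\Theta_r$ gives (i).

(ii) Keep $\sigma^2$ at its value at the assumed interior point, and shrink the regular interval around that point's value of $s$. Take $s$ from Lemma 3.9 and set $\sigma_{\rm n}^2=\eta_n-2h\sigma^2\mu(s)$. Since $\mu(s)=m_s+O(n^{-2})$, the resulting $\theta$ lies in $\Theta$ for large $n$, and $\lambda_{\min}(\Sigma_\theta)=\eta_n$. Hence, w.h.p.,
$$2l(\hat\theta_n)\le2l(\theta)\le Cn^2/\log n+Cn+\log\eta_n\le-2n^2/\log n$$
if $c_2$ is large. By (8), this forces $\min g_{\hat\theta_n}\le\lambda_{\min}(\Sigma_{\hat\theta_n})=o(1)$. Since $\min g_\theta$ is Lipschitz in $\theta$ and is at least $r^{-2}$ on $\Theta^*$, (ii) follows. ∎

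## 4. An explicit example

For $k=2$ all quantities in Theorem 3.4 have closed forms. With $q=e^{-\delta^2/2\ell^2}$, the symbol of $L_2(K)/\sigma^2$ is $1+2q\cos\omega+2q^4\cos2\omega$. For $q>4^{-1/3}$, its minimum is attained at $\cos\omega=-1/(4q^3)$ and equals $1-2q^4-1/(4q^2)$. In this range the minimum is negative exactly when $q^2>1/2$, that is, when $\ell>\delta/\sqrt{\log2}$.

Every compact interval $[\ell_1,\ell_2]$ above this threshold, with $\ell_1<\ell_2$, is regular. The number of singular lengthscales in it, divided by $n$, converges to

$$
\frac\kappa\pi\Big[\arcsin\big(\tfrac14e^{3\delta^2/2\ell_1^2}\big)-\arcsin\big(\tfrac14e^{3\delta^2/2\ell_2^2}\big)\Big].
$$

As the interval exhausts the range, this tends to $\frac\kappa\pi(\frac\pi4-\arcsin\frac14)\approx0.031$, or about one singularity for every 33 observations. In particular, the singular lengthscales become dense in $(\delta/\sqrt{\log2},\infty)$.

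## 5. Conclusions

On equispaced inputs, w.h.p. the BTC loss has no minimiser for any bandwidth $2\le k=o(n)$, and fixing the noise variance does not restore one. For fixed $k$, the singularities lie behind a barrier of height of order $n^2/\log n$. An extremely small floor on the least eigenvalue is then enough for training on a compact box to converge to the best banded models in that box. The sharp constant in this floor, its dependence on a growing bandwidth, and the case of irregular inputs remain open.
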